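\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\def\supp{\operatorname{supp}}
\def\<{\langle}
\def\>{\rangle}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\P{\mathcal{P}}
\def\S{\mathcal{S}}
\def\X{\mathcal{X}}

\title{Complete rotational invariants from time-frequency scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend the rotational Fourier scattering transform of Czaja and Li to every closed subgroup of $O(d)$ and prove a converse to its invariance. After a generic, arbitrarily small change in the phase of one filter, a single first-order coefficient determines every exponentially decaying signal up to the group and a constant phase. The transform remains norm preserving, non-expansive, and stable to translations and additive diffeomorphisms, and its inverse is continuous on signals supported in a fixed ball. The decay assumption cannot be relaxed to $e^{-|x|^s}$ for any $s<1$. For finite groups, we also give explicit frames whose \emph{sorted} scattering transform is bi-Lipschitz on every finite-dimensional space of exponentially decaying signals.
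\end{abstract}

{\bf 2020 Math subject classification:} 42C15, 42B10, 94A12, 68T07

\section{Introduction}

An invariant feature extractor has two tasks. It should assign the same features to an image and to its rotations, and it should assign different features to images that are not related in this way. The first task is easily accomplished by averaging over a group. The second is harder, because averaging destroys information. An invariant that accomplishes both is called \emph{complete}.

Mallat's scattering transform \cite{mallat} builds stable features from convolutions, the complex modulus, and local averages. Czaja and Li developed a time-frequency version \cite{CL1}, and in \cite{CL2} they pooled its coefficients over a finite rotation group to obtain the \emph{rotational Fourier scattering transform}. Their main result, \cite[Theorem 4.6]{CL2}, states that this operator and its truncations are invariant, bounded above and below, non-expansive, and stable to translations and diffeomorphisms. The lower bound separates a signal from zero, but it does not separate two signals from each other. In fact, the map $f\mapsto\|f\|_{L^2}$ has essentially all of the listed properties.

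The purpose of this paper is to prove the missing separation property. We keep the network, the frequency tiling, and the root mean square pooling of \cite{CL2}, and we change only the phase of one filter and its rotated copies. We also replace the finite group by an arbitrary closed subgroup of $O(d)$, such as $SO(d)$. Section \ref{sec background} describes the frames that we use and collects their basic estimates.

In Section \ref{sec twisted}, we introduce \emph{twisted uniform covering frames}, in which the Fourier transform of one filter is multiplied by $e^{i\theta}$. We show that for a generic smooth $\theta$, this one filter can simulate every filter whose spectrum lies in the same tile.

Section \ref{sec main} contains the main result, Theorem \ref{thm main}. It retains the six properties from \cite{CL2} for all compact groups of orthogonal matrices, and it adds two more: the transform is complete on exponentially decaying signals, even when truncated to one layer, and its inverse is continuous on signals supported in a fixed ball. The main difficulty is that the pooling records only a second moment over the group. We show that the modulus inside the network encodes moments of all orders, and we recover them by deconvolution on a multiplicative group.

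Theorem \ref{thm main} uses a generic filter and gives no rate. In Section \ref{sec finite}, we treat finite groups with explicit filters and a finer pooling, and we prove a lower Lipschitz bound. In Section \ref{sec related}, we compare these results with earlier work on scattering, phase retrieval, and orbit separation.

\section{Background}
\label{sec background}

Throughout, $d\geq2$, functions are complex-valued, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$. We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, and also for the $L^2\ell^2$ norm of a sequence of functions. We set $T_yf(x)=f(x-y)$, $T_\tau f(x)=f(x-\tau(x))$, and $f_r(x)=f(rx)$ for $r\in O(d)$, so that $\hat{f_r}(\xi)=\hat f(r\xi)$. We call $f$ \emph{$(\epsilon,R)$ band-limited} if $\|\hat f\|_{L^2(|\xi|>R)}\leq\epsilon\|f\|$. This measures the tail directly and differs slightly from the convention in \cite{CL2}.

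The exponentially decaying signals form the vector space
\[
\X=\Big\{f\in L^2(\R^d)\colon \int|f(x)|e^{|x|/L}\,dx<\infty\text{ for some }L\geq1\Big\},
\]
which contains every compactly supported $f\in L^2(\R^d)$. For $f\in\X$, the function $\hat f$ extends holomorphically to a tube around $\R^d$. Hence its real zeros form a null set unless $f=0$.

\begin{definition}
\label{def frame}
A \emph{regular uniform covering frame} is a countable family of Schwartz functions $\F=\{\phi\}\cup\{\psi_p\colon p\in\P\}$ with the following properties, for some $A,D>0$.
\begin{enumerate}[(a)]
\item \underline{Supports}. The function $\hat\phi$ is even and non-negative, $\hat\phi(0)=1$, and $\hat\phi(\xi)=0$ for $|\xi|\geq A$. Each $\supp\hat{\psi_p}$ has diameter at most $D$.
\item \underline{Frame condition}. We have $|\hat\phi|^2+\sum_{p\in\P}|\hat{\psi_p}|^2=1$. There are finite sets $\P[1]\subseteq\P[2]\subseteq\cdots$ such that $\hat{\psi_p}(\xi)=0$ whenever $p\notin\P[M]$ and $|\xi|\leq AM$.
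\item \underline{One wide filter}. For some index $\star\in\P[1]$, the open set $\Omega=\{\hat{\psi_\star}\neq0\}$ has diameter greater than $A$.
\end{enumerate}
\end{definition}

The planar rotational frames $\{f_0\}\cup\{f_{m,r}\}$ of \cite{CL2} are regular, with $\phi=f_0$ and $\psi_\star=f_{1,e}$. Indeed, they are built from an even, non-negative $\eta_A\in C^\infty(\R)$, supported in $[-A,A]$, with $\sum_m\eta_A(\cdot-Am)^2=1$. This forces $\eta_A(\pm A/2)=2^{-1/2}$. Thus the open set $\Omega$ contains the points at radii $A/2$ and $3A/2$ on some ray, which gives (c).

Regular frames exist in every dimension. Choose $\eta_A$ to be positive on $(-A,A)$, let $\hat\phi(\xi)=\eta_A(|\xi|)$, and set
\begin{equation}
\label{eq example}
\hat{\psi_p}(\xi)=\big(1-\hat\phi(\xi)^2\big)^{1/2}\prod_{j=1}^d\eta_A(\xi_j-Ap_j),\qquad p\in\Z^d.
\end{equation}
The first factor is smooth, since it equals $\eta_A(|\xi|-A)$ for $|\xi|\leq A$. We may take $\P[M]=\{|p|_\infty\leq M\}$ and $\star=0$.

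A \emph{path} is an element of $\P^k$ for some $k\geq0$. Let $U[\emptyset]f=f$, let $U[p]f=|f*\psi_p|$ for $p\in\P$, and let $U[(p_1,\dots,p_k)]=U[p_k]\cdots U[p_1]$. The \emph{Fourier scattering transform} $\S_\F(f)$ is the sequence of the functions $U[p]f*\phi$ over all paths. For $M,K\geq1$, its truncation $\S_\F[M,K](f)$ retains the paths in $\P[M]^k$ with $0\leq k\leq K$.

Parts (a) and (b) below are from \cite[Section 3]{CL1}. Part (c) is a form of the lower bound in that paper which is effective for every $K\geq1$.

\begin{proposition}
\label{prop basic}
There is $\kappa\in(0,1)$, depending only on $\phi$ and $D$, such that the following hold.
\begin{enumerate}[(a)]
\item If $h\in L^2(\R^d)$ and $\supp\hat h$ has diameter at most $D$, then $\||h|*\phi\|^2\geq\kappa\|h\|^2$.
\item For $f,g\in L^2(\R^d)$, we have $\|\S_\F(f)\|=\|f\|$ and $\|\S_\F(f)-\S_\F(g)\|\leq\|f-g\|$.
\item If $f$ is $(\epsilon,R)$ band-limited and $M\geq R/A$, then
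\[
\|\S_\F[M,K](f)\|^2\geq c_{M,K}(1-\epsilon^2)\|f\|^2,
\qquad
c_{M,K}=\frac{1-(1-\kappa)^K}{1+D^2/(\kappa A^2M^2)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a Schwartz function $\gamma\geq0$ with $\hat\gamma(0)=1/2$ and $\supp\hat\gamma\subseteq\{\hat\phi\geq1/2\}$. Then $|\hat\gamma|\leq\hat\phi$, and $|\hat\gamma|\geq1/4$ on a ball $B$ centered at $0$. For every $a\in\R^d$,
\[
\tfrac14\|\hat h\|_{L^2(a+B)}\leq\|h*(e^{2\pi ia\cdot x}\gamma)\|\leq\||h|*\gamma\|\leq\||h|*\phi\|.
\]
Covering $\supp\hat h$ by a bounded number of translates of $B$ proves (a). Non-expansiveness is \cite[Proposition 3.1]{CL1}, which uses only the frame condition.

Let $E_k$ and $O_k$ be the sums of $\|U[p]f\|^2$ and $\|U[p]f*\phi\|^2$ over $p\in\P[M]^k$. The frame condition gives
\[
E_k=O_k+E_{k+1}+L_k,\qquad 0\leq L_k\leq\sum_{p\in\P[M]^k}\int_{|\xi|>AM}|\hat{U[p]f}|^2.
\]
For $k\geq1$, part (a) gives $O_k\geq\kappa E_k$, so $E_{k+1}\leq(1-\kappa)E_k$. The same computation with $\P$ in place of $\P[M]$ has $L_k=0$, and this completes the proof of (b).

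For $k\geq1$ we can write $U[p]f=|h|$ where, after a modulation, $\hat h$ is supported in $\{|\xi|\leq D\}$. Then $\|\nabla|h|\|\leq\|\nabla h\|\leq2\pi D\|h\|$, so $L_k\leq(D/AM)^2E_k\leq D^2O_k/(\kappa A^2M^2)$. Summing over $1\leq k\leq K$ yields $O_1+\dots+O_K\geq c_{M,K}E_1$. Since $O_0+E_1=\|f\|^2-L_0\geq(1-\epsilon^2)\|f\|^2$, part (c) follows.
\end{proof}

\section{Twisted uniform covering frames}
\label{sec twisted}

Fix a regular frame $\F$. A \emph{phase} is an element $\theta$ of the Fr\'echet space $C^\infty(\R^d;\R)$. We define $\psi^\theta$ by
\[
\hat{\psi^\theta}=e^{i\theta}\hat{\psi_\star}.
\]

\begin{definition}
A \emph{$\theta$-twist} of $\F$ is a frame obtained by replacing $\psi_\star$ with $\psi^\theta$ and multiplying the other $\hat{\psi_p}$ by arbitrary smooth unimodular functions, for instance by $1$.
\end{definition}

A twist does not change $\phi$ or any $|\hat{\psi_p}|$, so it is again regular. For the frames of \cite{CL2}, we multiply each $\hat{f_{1,r}}(\xi)$ by $e^{i\theta(r^{-1}\xi)}$ and leave the rest alone. The twisted frame is then still permuted by the rotation group.

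Let $\X_L$ be the set of $f\in\X$ with $\int|f(x)|e^{|x|/L}\,dx\leq1$. For a Schwartz function $\chi$, put
\[
N_\chi(f)=\int_{\R^d}|f*\chi(y)|\,\phi(y)\,dy.
\]
Since $\phi$ is real and even, this is the real number $(|f*\chi|*\phi)(0)$.

\begin{definition}
A phase $\theta$ is \emph{universal} if for every $\chi$ with $\hat\chi\in C_c^\infty(\Omega)$, every $L\geq1$, and every $\delta>0$, there are $x\in\R^d$ and $t>0$ such that
\begin{equation}
\label{eq universal}
\sup_{f\in\X_L}\Big|t^{-1}\big(|f*\psi^\theta|*\phi\big)(x)-N_\chi(f)\Big|<\delta.
\end{equation}
\end{definition}

To produce such phases, we hide faint copies of the filters $\chi$ in the tail of $\psi^\theta$. The idea goes back to Birkhoff's universal functions, see \cite{GE}.

\begin{theorem}
\label{thm generic}
The universal phases contain a dense $G_\delta$ subset of $C^\infty(\R^d;\R)$. In particular, there are universal phases arbitrarily close to $0$.
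\end{theorem}

\begin{proof}
For $f\in\X_L$, we have $|N_\chi(f)-N_{\chi'}(f)|\leq\|\phi\|_{L^1}\|\hat\chi-\hat{\chi'}\|_{L^1}$. It is therefore enough to satisfy \eqref{eq universal} for countably many triples $(\chi,L,\delta)$. By Baire's theorem, it suffices to fix one triple and show that the set $\mathcal O$ of phases satisfying \eqref{eq universal}, for some $x$ and $t$, is open and dense.

When $\theta$ is replaced by $\theta'$, the left side of \eqref{eq universal} changes by at most
\[
t^{-1}\|\phi\|_{L^1}\|\hat{\psi_\star}\|_{L^1}\sup_\Omega|\theta-\theta'|.
\]
Since $\Omega$ is bounded, $\mathcal O$ is open.

To prove density, fix a phase $\theta_0$ and an integer $n\geq1$. The function $b=\hat\chi/(i\hat{\psi^{\theta_0}})$ belongs to $C_c^\infty(\Omega)$. For large $x\in\R^d$, let
\[
t=|x|^{-n-1},\qquad\theta(\xi)=\theta_0(\xi)+2t\operatorname{Re}\big(b(\xi)e^{-2\pi ix\cdot\xi}\big).
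\]
Then $\|\theta-\theta_0\|_{C^n}\to0$ as $|x|\to\infty$. Expanding $e^{i(\theta-\theta_0)}$ to first order gives
\[
\psi^\theta=\psi^{\theta_0}+t\,T_x\chi+t\,T_{-x}\chi_1+\rho,
\qquad\hat{\chi_1}=i\,\overline b\,\hat{\psi^{\theta_0}},\qquad\|\rho\|_{L^\infty}\leq Ct^2,
\]
where $C$ does not depend on $x$. Hence, for $f\in\X_L$, the difference in \eqref{eq universal} is at most
\[
t^{-1}\big(|f|*|\psi^{\theta_0}|*|\phi|\big)(x)+\big(|f|*|\chi_1|*|\phi|\big)(2x)+Ct\|\phi\|_{L^1}.
\]
Both convolutions are $O(|x|^{-n-2})$ uniformly over $f\in\X_L$, because the filters are Schwartz functions. The bound thus tends to zero, and $\theta\in\mathcal O$ for large $x$. Since $n$ is arbitrary, $\mathcal O$ is dense.
\end{proof}

\section{Complete rotational Fourier scattering transform}
\label{sec main}

Let $G$ be a closed subgroup of $O(d)$ with Haar probability measure $dr$. We measure the distance between orbits by
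\[
d_G(f,g)=\min\{\|g-\lambda f_r\|\colon r\in G,\ \lambda\in\C,\ |\lambda|=1\}.
\]
The constant $\lambda$ is unavoidable, because the modulus removes it.

\begin{definition}
\label{def S}
For a regular frame $\F$, the \emph{rotational Fourier scattering transform} $\S^G(f)$ is the sequence of the continuous functions
\[
\S^G_pf(x)=\Big(\int_G\big|(U[p]f_r*\phi)(x)\big|^2\,dr\Big)^{1/2}
\]
over all paths $p$. Its \emph{truncation} $\S^G[M,K](f)$ retains the paths in $\P[M]^k$ with $0\leq k\leq K$.
\end{definition}

\begin{remark}
In the setting of \cite{CL2}, this is the operator defined there. Indeed, if a finite group $G$ permutes the frame as in that paper, then $(U[p]f_r*\phi)(x)=(U[rp]f*\phi)(rx)$. For $s\in G$ and a non-empty path $q$, it follows that
\[
\S^G_{sq}f(sx)=|G|^{-1/2}\Big(\sum_{r\in G}\big|(U[rq]f*\phi)(rx)\big|^2\Big)^{1/2}.
\]
So $\S^G$ lists $|G|$ rotated and rescaled copies of each coefficient of positive order in \cite{CL2}, and the coefficients of order zero agree. The two transforms differ by a linear isometry.

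Definition \ref{def S} needs no symmetry of the frame, which matters for $d\geq3$. A finite subgroup of $SO(3)$ has at most one axis of order greater than five. Hence the nested groups $G_m$ of \cite{CL2} are finite for all $m$ only when $d=2$.
\end{remark}

Fubini's theorem and the reverse triangle inequality in $L^2(G)$ give
\begin{equation}
\label{eq compare}
\begin{aligned}
\|\S^G(f)\|^2&=\int_G\|\S_\F(f_r)\|^2\,dr,\\
\|\S^G(f)-\S^G(g)\|^2&\leq\int_G\|\S_\F(f_r)-\S_\F(g_r)\|^2\,dr,
\end{aligned}
\end{equation}
and likewise for the truncations. These relations transfer the upper and lower bounds from $\S_\F$ to $\S^G$. Completeness needs two further propositions.

The first one describes what can be learned from filters concentrated at finitely many frequencies $\xi_0,\dots,\xi_n\in\R^d$, which need not be distinct. For $z,c\in\C^{n+1}$, let $cz$ be the coordinatewise product, and let
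\begin{equation}
\label{eq H}
H(z)=\Big(\int_{\R^d}\Big|\sum_{j=0}^nz_je^{2\pi i\xi_j\cdot y}\Big|\,\phi(y)\,dy\Big)^2.
\end{equation}
For $k\in\Z^{n+1}$ and $z$ with non-zero coordinates, let $\gamma_k(z)=\prod_j(z_j/|z_j|)^{k_j}$.

\begin{proposition}
\label{prop moments}
Let $n\geq2$, and suppose that $(\xi_j-\xi_0)\cdot\omega>A$ for some unit vector $\omega$ and all $j\geq1$. Let $Z,Z'$ be bounded random vectors in $\C^{n+1}$ whose coordinates are almost surely non-zero, and assume that
\[
\E H(cZ)=\E H(cZ')\qquad\text{for all }c\in\C^{n+1}.
\]
Let $k\in\Z^{n+1}$ satisfy $k_0=0$, $\sum_jk_j=0$, and $\hat\phi(\sum_jk_j\xi_j)>0$. Let
\[
Q(z)=\gamma_k(z)\,\Theta(|z_0|,\dots,|z_n|),
\]
where $\Theta$ is continuous on $(0,\infty)^{n+1}$ and homogeneous of degree two. If $Q(Z)$ and $Q(Z')$ are integrable, then $\E Q(Z)=\E Q(Z')$.
\end{proposition}

\begin{proof}
Fix a non-zero, non-negative $\sigma\in C_c^\infty(\R)$. Its derivative satisfies
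\begin{equation}
\label{eq sigma}
\int_\R\sigma'(u)e^{mu}\,du=-m\int_\R\sigma(u)e^{mu}\,du,
\end{equation}
which vanishes exactly when $m=0$. Let $d^\times w$ be Haar measure on the multiplicative group $\C^*$, and define
\[
a_j(w)=\Big(\frac{\overline w}{|w|}\Big)^{k_j}\sigma'(\log|w|),
\qquad
\tilde H(z)=\int_{(\C^*)^{n+1}}H(cz)\prod_{j=0}^na_j(c_j)\,d^\times c_j.
\]
The function $\tilde H$ is continuous and homogeneous of degree two. It vanishes whenever some $z_j=0$, because $\int a_j\,d^\times w=0$. A change of variables shows that
\begin{equation}
\label{eq character}
\tilde H(z)=\gamma_k(z)\tilde H(|z_0|,\dots,|z_n|).
\end{equation}
By Fubini's theorem, $\E\tilde H(cZ)=\E\tilde H(cZ')$ for all $c$. We show that this is a convolution equation whose kernel is non-zero and decays exponentially.

\medskip
\emph{Step 1: $\tilde H$ is not identically zero.}
Write $\sqrt{1-w}=1-\sum_{m\geq1}b_mw^m$, where every $b_m$ is positive. Take $z=(1,-w_1,\dots,-w_n)$ with $\sum|w_j|<1$. For a multi-index $\alpha\neq0$, put
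\[
b_\alpha=b_{|\alpha|}\frac{|\alpha|!}{\alpha!}>0,\qquad\xi_\alpha=\sum_{j=1}^n\alpha_j(\xi_j-\xi_0).
\]
The modulus in \eqref{eq H} then equals
\[
\Big(1-\sum_{\alpha\neq0}b_\alpha w^\alpha e^{2\pi i\xi_\alpha\cdot y}\Big)\Big(1-\sum_{\beta\neq0}b_\beta\overline w^\beta e^{-2\pi i\xi_\beta\cdot y}\Big).
\]
Since $\xi_\alpha\cdot\omega>A$, we have $\hat\phi(\pm\xi_\alpha)=0$. Integrating against $\phi$ therefore removes the terms with a minus sign, and
\[
H(1,-w)=\Big(1+\sum_{\alpha,\beta\neq0}b_\alpha b_\beta\,\hat\phi(\xi_\alpha-\xi_\beta)\,w^\alpha\overline w^\beta\Big)^2=\sum_{\alpha,\beta}h_{\alpha\beta}\,w^\alpha\overline w^\beta.
\]
The series converge absolutely. As $\hat\phi\geq0$, we have $h_{\alpha\beta}\geq2b_\alpha b_\beta\hat\phi(\xi_\alpha-\xi_\beta)$ for $\alpha,\beta\neq0$.

Choose $\alpha_j=1+\max(k_j,0)$ and $\beta_j=1+\max(-k_j,0)$ for $1\leq j\leq n$. Then $\xi_\alpha-\xi_\beta=\sum_jk_j\xi_j$, so $h_{\alpha\beta}>0$. For small $w$, we can insert the series into the definition of $\tilde H(1,-w)$, using $H(\lambda z)=|\lambda|^2H(z)$. The coefficient of $w^\alpha\overline w^\beta$ is
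\[
h_{\alpha\beta}\int|c_0|^2c_0^{-|\alpha|}\overline{c_0}^{\,-|\beta|}a_0(c_0)\,d^\times c_0\ \prod_{j=1}^n\int c_j^{\alpha_j}\overline{c_j}^{\,\beta_j}a_j(c_j)\,d^\times c_j.
\]
Each integrand is radial, because $|\alpha|=|\beta|$, $k_0=0$, and $\alpha_j-\beta_j=k_j$. The integrals are positive multiples of \eqref{eq sigma} with $m=2-|\alpha|-|\beta|\leq-2$ and $m=\alpha_j+\beta_j\geq2$. None of them vanishes, so $\tilde H\not\equiv0$.

\medskip
\emph{Step 2: there is a constant $C$ such that}
\begin{equation}
\label{eq product}
|\tilde H(z)|\leq C|z_i||z_j|\qquad\text{for all }z\text{ and all }i\neq j.
\end{equation}
By homogeneity, we may assume that $\max_m|z_m|=|z_l|=1$. Let $z^i$, $z^j$, and $z^{ij}$ be obtained from $z$ by setting the indicated coordinates to zero. Recall that $\tilde H$ vanishes at these three points. If $l=j$, then $|\tilde H(z)|=|\tilde H(z)-\tilde H(z^i)|\leq C|z_i|$, since $H$ is Lipschitz on bounded sets. The case $l=i$ is the same.

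Suppose that $l\notin\{i,j\}$. Write the square in \eqref{eq H} as a double integral over $(y,y')$, and integrate first in $w=c_lz_l$. This gives
\[
\tilde H(z)=\int\!\!\int\!\!\int J\big(v(y),v(y')\big)\,\phi(y)\phi(y')\,dy\,dy'\prod_{m\neq l}a_m(c_m)\,d^\times c_m,
\]
where
\[
v(y)=\sum_{m\neq l}c_mz_me^{2\pi i(\xi_m-\xi_l)\cdot y},
\qquad
J(v,v')=\int|w+v|\,|w+v'|\,a_l(w/z_l)\,d^\times w.
\]
Here $v(y)$ stays in a fixed bounded set, and $w$ stays in a fixed compact annulus.

Define $J_\delta$ by replacing the modulus with $(|\cdot|^2+\delta^2)^{1/2}$, where $0<\delta<1$. The gradient of this function is bounded by $1$. Its Hessian is bounded by $1/|\cdot|$, which is locally integrable in the plane. So the second derivatives of $J_\delta$ are bounded on bounded sets, uniformly in $\delta$ and $z_l$. Letting $\delta\to0$, we obtain
\[
|J(V+V_1+V_2)-J(V+V_1)-J(V+V_2)+J(V)|\leq C|V_1||V_2|
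\]
for $V,V_1,V_2$ in a bounded subset of $\C^2$. We apply this with $V_1$ and $V_2$ equal to the contributions of $z_i$ and $z_j$ to $(v(y),v(y'))$. Since $\tilde H(z)=\tilde H(z)-\tilde H(z^i)-\tilde H(z^j)+\tilde H(z^{ij})$, we obtain \eqref{eq product}.

\medskip
\emph{Step 3: deconvolution.}
On the hyperplane $Y=\{u\in\R^{n+1}\colon\sum_ju_j=0\}$, let $H_0(u)=\tilde H(e^u)$, where $e^u=(e^{u_0},\dots,e^{u_n})$. By Step 1, homogeneity, and \eqref{eq character}, $H_0$ is not identically zero. Since $n+1\geq3$, the two smallest coordinates of a non-zero $u\in Y$ have a negative sum. By compactness, this sum is at most $-c_1|u|$ for some $c_1>0$. Hence \eqref{eq product} gives $|H_0(u)|\leq Ce^{-c_1|u|}$. It follows that $\hat{H_0}$ is real analytic and does not vanish on a dense subset of $Y$.

For $z\in(\C^*)^{n+1}$, let $m(z)$ be the geometric mean of the $|z_j|$, and define $u(z)\in Y$ by $|z_j|=m(z)e^{u_j(z)}$. Let $\nu$ be the finite complex measure on $Y$ given by
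\[
\int_Yh\,d\nu=\E\big[\gamma_k(Z)m(Z)^2h(u(Z))\big]-\E\big[\gamma_k(Z')m(Z')^2h(u(Z'))\big].
\]
For $v\in Y$, we have $\tilde H(e^vz)=\gamma_k(z)m(z)^2H_0(u(z)+v)$. Thus $\int H_0(u+v)\,d\nu(u)=0$ for all $v\in Y$, and so $\hat{H_0}(s)\hat\nu(-s)=0$ for all $s\in Y$. The continuous function $\hat\nu$ vanishes on a dense set, which means that $\nu=0$.

Finally, $Q(z)=\gamma_k(z)m(z)^2\Theta(e^{u(z)})$. We take $h(u)=\Theta(e^u)\mathbf 1_{\{|u|\leq T\}}$ and let $T\to\infty$ to finish the proof.
\end{proof}

The second proposition turns these moment identities into an equality of orbits.

\begin{proposition}
\label{prop orbits}
Let $f,g\in\X$ be non-zero, and suppose that
\begin{equation}
\label{eq allfilters}
\int_GN_\chi(f_r)^2\,dr=\int_GN_\chi(g_r)^2\,dr\qquad\text{whenever }\hat\chi\in C_c^\infty(\Omega).
\end{equation}
Then $g=\lambda f_r$ for some $r\in G$ and $\lambda\in\C^*$.
\end{proposition}

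\begin{proof}
Let $\xi_0,\dots,\xi_n\in\Omega$ and $c\in\C^{n+1}$. Let $\hat\chi$ approach $\sum_jc_j\delta_{\xi_j}$ through smooth approximate identities. Then $f_r*\chi(y)$ converges boundedly to $\sum_jc_j\hat f(r\xi_j)e^{2\pi i\xi_j\cdot y}$, and similarly for $g$. Therefore \eqref{eq allfilters} implies
\begin{equation}
\label{eq ZZ}
\E H(cZ)=\E H(cZ'),\qquad Z=\big(\hat f(r\xi_j)\big)_j,\quad Z'=\big(\hat g(r\xi_j)\big)_j,
\end{equation}
where $r$ is distributed according to Haar measure.

We now choose the frequencies. Let $\Gamma$ be the set of $\xi$ such that $\hat f(r\xi)\hat g(r\xi)\neq0$ for almost every $r\in G$. By Fubini's theorem, $\Gamma$ has full measure. Since $\Omega$ is open and has diameter greater than $A$, there are a point $\xi_0\in\Omega\cap\Gamma$, a unit vector $\omega$, and an open ball $B\subseteq\Omega$ on which $(\xi-\xi_0)\cdot\omega>A$. For each $r\in G$, some $\zeta\in B\cap\Gamma$ satisfies $\hat f(r\zeta)\hat g(r\zeta)\neq0$. By compactness of $G$, there are $\zeta_1,\dots,\zeta_q\in B\cap\Gamma$ such that the continuous functions
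\[
W_f(r)=\sum_{i=1}^q|\hat f(r\zeta_i)|^2,\qquad W_g(r)=\sum_{i=1}^q|\hat g(r\zeta_i)|^2
\]
are strictly positive on $G$.

Let $m\geq1$, and let $\mu_1,\mu_1',\dots,\mu_m,\mu_m'\in B\cap\Gamma$ satisfy $\hat\phi(\sum_j(\mu_j-\mu_j'))>0$. We apply \eqref{eq ZZ} and Proposition \ref{prop moments} to the list formed by $\xi_0$, the $\zeta_i$, the $\mu_j$, and the $\mu_j'$. Labeling the coordinates of $z$ by these points, we take
\[
Q(z)=\Big(\sum_{i=1}^q|z_{\zeta_i}|^2\Big)^{1-m}\prod_{j=1}^mz_{\mu_j}\overline{z_{\mu_j'}}.
\]
This has the required form, with $k=1$ at each $\mu_j$, $k=-1$ at each $\mu_j'$, and $k=0$ elsewhere. Both $Q(Z)$ and $Q(Z')$ are bounded. We conclude that
\begin{equation}
\label{eq moments}
\int_G\prod_{j=1}^m\hat f(r\mu_j)\overline{\hat f(r\mu_j')}\,\frac{dr}{W_f(r)^{m-1}}
=\int_G\prod_{j=1}^m\hat g(r\mu_j)\overline{\hat g(r\mu_j')}\,\frac{dr}{W_g(r)^{m-1}}.
\end{equation}
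The permitted tuples $(\mu_j,\mu_j')_j$ have positive measure in $\R^{2md}$, and both sides of \eqref{eq moments} are real analytic on $\R^{2md}$. So \eqref{eq moments} holds for all tuples.

Let $F_r=W_f(r)^{-1/2}f_r$ and $F_r'=W_g(r)^{-1/2}g_r$. For $h\in L^2(\R^d)$, multiply \eqref{eq moments} by $\prod_j\overline{\hat h(\mu_j)}\hat h(\mu_j')$ and integrate. By Plancherel's theorem,
\[
\int_G|\<F_r,h\>|^{2m}W_f(r)\,dr=\int_G|\<F_r',h\>|^{2m}W_g(r)\,dr.
\]
Taking $2m$-th roots and letting $m\to\infty$, we find that
\[
\max_{r\in G}|\<F_r,h\>|=\max_{r\in G}|\<F_r',h\>|\qquad\text{for all }h\in L^2(\R^d).
\]
We finish as in max filtering \cite{CIMP}. The supremum over unit vectors $h$ shows that $\max_r\|F_r\|$ and $\max_r\|F_r'\|$ are the same number $\rho$. Choose $s$ with $\|F_s'\|=\rho$, and take $h=F_s'$. Then $|\<F_r,F_s'\>|=\rho^2$ for some $r$, which is a case of equality in the Cauchy--Schwarz inequality. Hence $g_s$ is a non-zero multiple of $f_r$, and $g$ is a non-zero multiple of $f_{rs^{-1}}$.
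\end{proof}

We can now prove the main theorem. Parts (a)--(f) extend the six parts of \cite[Theorem 4.6]{CL2} to compact groups. They hold for every regular frame and follow by averaging. The substance of the theorem is in (g) and (h).

\begin{theorem}
\label{thm main}
Let $\F$ be a regular uniform covering frame, and let $\theta$ be any of the universal phases provided by Theorem \ref{thm generic}. Let $G$ be any closed subgroup of $O(d)$, and form $\S^G$ from a $\theta$-twist of $\F$. Let $M,K\geq1$, and let $\S$ denote either $\S^G$ or $\S^G[M,K]$.
\begin{enumerate}[(a)]
\item \underline{$G$-invariance}: For $f\in L^2(\R^d)$, $r\in G$, and $|\lambda|=1$, we have $\S(\lambda f_r)=\S(f)$.

\item \underline{Upper bound}: For $f\in L^2(\R^d)$, we have $\|\S^G[M,K](f)\|\leq\|\S^G(f)\|=\|f\|$.

\item \underline{Lower bound}: If $f$ is $(\epsilon,R)$ band-limited and $M\geq R/A$, then
\[
\|\S^G[M,K](f)\|^2\geq c_{M,K}(1-\epsilon^2)\|f\|^2.
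\]
Here $c_{M,K}\geq c_{1,1}>0$, and $c_{M,K}\to1$ as $M,K\to\infty$.

\item \underline{Non-expansiveness}: For $f,g\in L^2(\R^d)$, we have $\|\S(f)-\S(g)\|\leq d_G(f,g)$.

\item \underline{Translation contraction}: For $f\in L^2(\R^d)$ and $y\in\R^d$,
\[
\|\S(T_yf)-\S(f)\|\leq2\pi A|y|\,\|f\|.
\]

\item \underline{Additive diffeomorphism contraction}: If $f$ is $(\epsilon,R)$ band-limited, $\tau\in C^1(\R^d;\R^d)$, and $\|\nabla\tau\|_{L^\infty}\leq1/2$ in operator norm, then
\[
\|\S(T_\tau f)-\S(f)\|\leq2^{d/2+1}\pi\big(R\|\tau\|_{L^\infty}+\epsilon\big)\|f\|.
\]

\item \underline{Completeness}: For $f,g\in\X$, the following are equivalent:
\[
\S(f)=\S(g);\qquad\S^G_\star f=\S^G_\star g;\qquad g=\lambda f_r\text{ for some }r\in G,\ |\lambda|=1.
\]

\item \underline{Continuity of the inverse}: If $f,f_1,f_2,\ldots\in L^2(\R^d)$ are supported in a common ball, then
\[
\|\S^G(f_n)-\S^G(f)\|\to0\quad\text{if and only if}\quad d_G(f_n,f)\to0.
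\]
\end{enumerate}
\end{theorem}

\begin{proof}
\indent
\begin{enumerate}[(a)]
\item This follows from $(f_r)_s=f_{rs}$ and the invariance of Haar measure.

\item Combine \eqref{eq compare} with Proposition \ref{prop basic}(b).

\item Every $f_r$ is $(\epsilon,R)$ band-limited, so \eqref{eq compare} and Proposition \ref{prop basic}(c) apply.

\item The same references as in (b) give $\|\S(f)-\S(g)\|\leq\|f-g\|$. Replace $f$ with $\lambda f_r$ and use (a).

\item We have $(T_yf)_r=T_{r^{-1}y}f_r$. Each map $f\mapsto U[p]f*\phi$ commutes with translations, and its output $u$ has spectrum in $\{|\xi|\leq A\}$. For such $u$, Plancherel's theorem gives $\|T_{r^{-1}y}u-u\|\leq2\pi A|y|\|u\|$. Sum the squares over $p$ and use \eqref{eq compare}.

\item As in \cite{CL1}, it suffices by (d) to estimate $\|T_\tau f-f\|$. For $0\leq t\leq1$, the map $x\mapsto x-t\tau(x)$ is a diffeomorphism with Jacobian at least $2^{-d}$. So $T_{t\tau}$ has norm at most $2^{d/2}$. Write $f=u+v$, where $\hat u$ is the restriction of $\hat f$ to $\{|\xi|\leq R\}$. The fundamental theorem of calculus gives
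\[
\|T_\tau u-u\|\leq2^{d/2}\|\tau\|_{L^\infty}\|\nabla u\|\leq2^{d/2+1}\pi R\|\tau\|_{L^\infty}\|f\|,
\]
while $\|T_\tau v-v\|\leq(1+2^{d/2})\epsilon\|f\|$.

\item The third statement implies the first by (a), and the first implies the second because $\star\in\P[1]$. Assume that $\S^G_\star f=\S^G_\star g$.

If $h\in\X$ and $\S^G_\star h=0$, then $|h*\psi^\theta|*\phi=0$ by continuity in $r$. Proposition \ref{prop basic}(a) shows that $\hat h=0$ on $\Omega$, so $h=0$. We may therefore assume that $f$, $g$, and $\S^G_\star f$ are non-zero.

After multiplying $f$ and $g$ by the same constant, all $f_r$ and $g_r$ lie in one set $\X_L$. Let $\hat\chi\in C_c^\infty(\Omega)$ and $\delta>0$, and choose $x$ and $t$ as in \eqref{eq universal}. The $L^2(G)$ norms of $r\mapsto N_\chi(f_r)$ and $r\mapsto N_\chi(g_r)$ are both within $\delta$ of
\[
t^{-1}\S^G_\star f(x)=t^{-1}\S^G_\star g(x).
\]
Since $\delta$ is arbitrary, \eqref{eq allfilters} holds. Proposition \ref{prop orbits} gives $g=\lambda f_r$. Then $\S^G_\star g=|\lambda|\S^G_\star f$, and so $|\lambda|=1$.

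\item One direction is (d). Suppose that $\S^G(f_n)\to\S^G(f)$. By (b), $\|f_n\|\to\|f\|$. Every subsequence thus has a further subsequence that converges weakly to some $g$ supported in the same ball. Along it, $(f_n)_r*\psi^\theta(y)\to g_r*\psi^\theta(y)$ for all $r$ and $y$, with a uniform bound. By dominated convergence, $\S^G_\star f_n\to\S^G_\star g$ pointwise. Hence $\S^G_\star g=\S^G_\star f$, and (g) gives $g=\lambda f_r$ with $|\lambda|=1$. In particular $\|f_n\|\to\|g\|$, so the subsequence converges to $g$ in norm. This proves that $d_G(f_n,f)\to0$. \qedhere
\end{enumerate}
\end{proof}

Neither the decay nor the twist can simply be dropped from part (g). We first show that exponential decay is sharp on the scale $e^{-|x|^s}$.

\begin{proposition}
\label{prop sharp}
Let $0<s<1$. For every regular frame and every $G$, there are band-limited functions $f,g$ of size $O(e^{-|x|^s})$ such that $\S^G(f)=\S^G(g)$ and $d_G(f,g)>0$.
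\end{proposition}

\begin{proof}
Fix $s<s'<1$. Let $\hat u\geq0$ be a non-zero function in the Gevrey class of order $1/s'$, supported in the unit ball; see \cite[Theorem 1.3.5]{hormander}. Then $|u(x)|\leq Ce^{-c|x|^{s'}}$. Let $\hat v=\hat u(\cdot-a)$ with $|a|>A+D+2$, and put $f=u+v$ and $g=u-v$.

For each $r\in G$, we have $v_r*\phi=0$, and no $\supp\hat{\psi_p}$ meets both $\supp\hat{u_r}$ and $\supp\hat{v_r}$. Hence $f_r*\phi=g_r*\phi$ and $|f_r*\psi_p|=|g_r*\psi_p|$ for all $p$. So all scattering coefficients of $f_r$ and $g_r$ agree. If $g=\lambda f_r$, then $\hat u=\lambda\hat{u_r}$ and $-\hat v=\lambda\hat{v_r}$. This would make $\lambda$ both positive and negative.
\end{proof}

\begin{remark}
The statement about a single coefficient can fail without a twist. In example \eqref{eq example}, the filter $\psi_\star$ is real, so $\S^G_\star f=\S^G_\star\overline f$ for every $f$ and $G$. Note also that the set of universal phases does not depend on $G$. The same filter works for all groups, including the trivial one.
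\end{remark}

\section{Finite groups and explicit frames}
\label{sec finite}

Throughout this section, $G$ is finite and $N=|G|$. We replace the twist by finitely many explicit filters, and we replace the root mean square by sorting.

\subsection{Sorted transforms}

Start with any regular frame. Choose $\rho>0$ such that $\hat\phi\geq1/2$ on $\{|\xi|\leq2\rho\}$, and choose $w\neq0$ with $\hat w\in C_c^\infty(\Omega)$ supported in a ball of radius $\rho$. Let $n=(d+1)^2$. Choose $v_1,\dots,v_{Nn}\in\C^{d+1}$ such that any $n$ of the matrices $v_\ell v_\ell^*$ span the Hermitian matrices. Almost every choice works, because the relevant determinants are non-zero polynomials. Define
\[
\psi_\ell=v_{\ell,0}\,w+\sum_{j=1}^dv_{\ell,j}\,\partial_jw,\qquad1\leq\ell\leq Nn,
\]
where the $\ell$ are new indices. After rescaling $w$, we have $\sum_\ell|\hat{\psi_\ell}|^2\leq\frac12|\hat{\psi_\star}|^2$. Add these indices to every $\P[M]$, and multiply $\hat{\psi_\star}$ on $\Omega$ by $(1-\sum_\ell|\hat{\psi_\ell}|^2/|\hat{\psi_\star}|^2)^{1/2}$. The result is a regular frame, which we use below.

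\begin{definition}
For a non-empty path $p$, let $\S_p^\downarrow f(x)\in\R^N$ list the real numbers
\[
N^{-1/2}(U[p]f_r*\phi)(x),\qquad r\in G,
\]
in decreasing order. Let $\S_\emptyset^\downarrow=\S_\emptyset^G$. These coefficients form the \emph{sorted Fourier scattering transform} $\S^\downarrow$, and $\S^\downarrow[M,K]$ is defined as before.
\end{definition}

The Euclidean norm of $\S_p^\downarrow f(x)$ is $\S_p^Gf(x)$, so the sorted transform refines $\S^G$. Sorting is non-expansive on $\R^N$. Hence \eqref{eq compare} holds for $\S^\downarrow$, and so do parts (a)--(f) of Theorem \ref{thm main}.

\subsection{Lower Lipschitz bounds}

Write $a_\ell(f)=|f*\psi_\ell|*\phi$ and $\delta(f,g)=\min_{|\lambda|=1}\|g-\lambda f\|$. We first invert these coefficients before any pooling. The proof begins with a quantitative form of Beurling's uniqueness argument for companded signals, published by Landau and Miranker \cite{LM}. It continues with the lifting method of phase retrieval, see \cite{BZ}.

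\begin{proposition}
\label{prop lift}
For every finite-dimensional subspace $V\subseteq\X$, there is $c_1>0$ such that for all $f,g\in V$ and every set $\Lambda$ of $n$ of the new indices,
\[
\max_{\ell\in\Lambda}\|a_\ell(f)-a_\ell(g)\|\geq c_1\delta(f,g).
\]
\end{proposition}

\begin{proof}
Let $u=|f*\psi_\ell|$, $u'=|g*\psi_\ell|$, and $q_\ell=u^2-u'^2$. The spectrum of $q_\ell$ lies in $\{|\xi|\leq2\rho\}$, where $\hat\phi\geq1/2$. Also $(u-u')q_\ell\geq0$. Therefore
\[
\|q_\ell\|^2\leq\|u+u'\|_{L^\infty}\int(u-u')q_\ell\leq2\|u+u'\|_{L^\infty}\|(u-u')*\phi\|\,\|q_\ell\|,
\]
which gives
\begin{equation}
\label{eq beurling}
\|q_\ell\|\leq2\|\psi_\ell\|\,(\|f\|+\|g\|)\,\|a_\ell(f)-a_\ell(g)\|.
\end{equation}

Suppose that $q_\ell=0$ for all $\ell\in\Lambda$. Let $h=f*w$ and $h'=g*w$. By the choice of the $v_\ell$, the vectors $(h,\nabla h)$ and $(h',\nabla h')$ have the same outer product at every point. Thus $|h|=|h'|$ and $\overline h\nabla h=\overline{h'}\nabla h'$. If $h\not\equiv0$, then $h'/h$ is a unimodular constant $\lambda$ on any ball where $h\neq0$. Band-limited functions are real analytic, so $h'=\lambda h$ everywhere. This also holds if $h\equiv0$. Hence $\hat g=\lambda\hat f$ on an open set, and $g=\lambda f$.

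Consider the operator $X=\<\cdot,f\>f-\<\cdot,g\>g$ on $V$. Each $q_\ell$ is a linear function of $X$. The operators of this form are the Hermitian ones with at most one positive and at most one negative eigenvalue, and they form a closed cone. We have just shown that $(q_\ell)_{\ell\in\Lambda}$ vanishes on this cone only at $X=0$. By compactness, $\max_{\ell\in\Lambda}\|q_\ell\|\geq c\|X\|_{HS}$ for some $c>0$, which we may take to be the same for the finitely many $\Lambda$.

Put $s=\|f\|^2+\|g\|^2$ and $t=|\<f,g\>|$, so that $\delta(f,g)^2=s-2t$. Then
\[
\|X\|_{HS}^2=\|f\|^4+\|g\|^4-2t^2\geq\tfrac12(s-2t)(s+2t)\geq\tfrac14(\|f\|+\|g\|)^2\delta(f,g)^2.
\]
Together with \eqref{eq beurling}, this proves the claim.
\end{proof}

\begin{theorem}
\label{thm sorted}
For every finite-dimensional subspace $V\subseteq\X$, there is $c>0$ such that for all $M,K\geq1$ and $f,g\in V$,
\[
c\,d_G(f,g)\leq\|\S^\downarrow[M,K](f)-\S^\downarrow[M,K](g)\|\leq d_G(f,g).
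\]
The frame does not depend on $V$. In particular, $\S^\downarrow[1,1]$ is complete on $\X$.
\end{theorem}

\begin{proof}
Only the lower bound remains to be proved. By enlarging $V$, we may assume that it is $G$-invariant. Let $\{e_i\}$ be an orthonormal basis of $V$, and let $\Phi=\sum_{\ell,i}|e_i*\psi_\ell|*|\phi|\in L^2(\R^d)$. For $f,g\in V$, we have $|a_\ell(f)-a_\ell(g)|\leq\delta(f,g)\Phi$ pointwise. Define
\[
\mathcal K=\big\{u\in L^2(\R^d)\colon\supp\hat u\subseteq\{|\xi|\leq A\},\ |u|\leq\Phi,\ \|u\|\geq c_1\big\}.
\]
This set is compact. Indeed, a weakly convergent sequence in $\mathcal K$ converges pointwise because it is band-limited, and then in norm by dominated convergence. The functional
\[
u\mapsto\inf\big\{\|u\|_{L^2(E)}\colon E\subseteq[0,1]^d,\ |E|\geq1/N\big\}
\]
is $1$-Lipschitz on $L^2(\R^d)$. It is positive on $\mathcal K$, since the zeros of a non-zero real analytic function form a null set. So it is at least some $c_2>0$ on $\mathcal K$.

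Now let $f,g\in V$ with $d_G(f,g)>0$. The number $N^{-1/2}a_\ell(g)(x)$ is an entry of $\S_\ell^\downarrow g(x)$, so
\[
|\S_\ell^\downarrow f(x)-\S_\ell^\downarrow g(x)|\geq N^{-1/2}\min_{r\in G}|a_\ell(f_r)(x)-a_\ell(g)(x)|.
\]
For each $\ell$, some $r_\ell\in G$ attains this minimum on a set $E_\ell\subseteq[0,1]^d$ of measure at least $1/N$. There are $Nn$ indices, so $n$ of them have the same $r_\ell=r$. By Proposition \ref{prop lift}, for one of these indices the function $(a_\ell(f_r)-a_\ell(g))/\delta(f_r,g)$ belongs to $\mathcal K$. Integrating over $E_\ell$, we conclude that
\[
\|\S_\ell^\downarrow f-\S_\ell^\downarrow g\|\geq N^{-1/2}c_2\,\delta(f_r,g)\geq N^{-1/2}c_2\,d_G(f,g).\qedhere
\]
\end{proof}

\begin{remark}
The constant $c$ cannot be independent of $V$. The two signals in Proposition \ref{prop sharp} also have the same sorted transform, and they can be approximated in $L^2(\R^d)$ by compactly supported signals.
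\end{remark}

\section{Relationship with other invariant representations}
\label{sec related}

Our results touch four lines of work, which we summarize before making comparisons.

\begin{enumerate}
\item Mallat \cite{mallat} constructed wavelet scattering transforms that are invariant under compact Lie groups. Further rotation invariant versions are due to Sifre and Mallat \cite{SM} and to Chua, Hirn, and Little \cite{CHL}. Invariance under all rotations is therefore not new in itself.

\item The theory of energy and stability has advanced considerably since \cite{CL2}. F\"uhr and Getter \cite{FG} gave explicit decay rates for a class of filters closely related to uniform covering frames. Getter \cite{getter} proved norm preservation for every Parseval filter bank whose low-pass filter does not vanish at frequency zero. Getter and Trapasso \cite{GT} found the sharp Sobolev thresholds for deformation stability of planar wave-packet scattering. The threshold is $H^1$ for uniform coverings, so some regularity assumption is to be expected in Theorem \ref{thm main}(f). These results do not concern injectivity.

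\item Phase retrieval theorems, such as that of Mallat and Waldspurger \cite{MW} for Cauchy wavelets, recover a signal from the moduli $|f*\psi_p|$ before they are averaged or pooled. Perlmutter, He, Iwen, and Hirn \cite{PHIH} identify sparse signals, up to natural symmetries, from scattering-type Gabor measurements. Beurling's theorem \cite{LM} undoes a low-pass filter that follows a monotone nonlinearity, provided that the filter covers the band of the signal.

\item Anselmi, Rosasco, and Poggio \cite{ARP} separate the orbits of a compact group by the distributions of the correlations with all templates. Max filtering \cite{CIMP} and sorted coorbits \cite{BT} use order statistics of such correlations, and they give bi-Lipschitz invariants for finite groups in finite dimensions. The sorting in Section \ref{sec finite} is borrowed from this line of work.
\end{enumerate}

The methods in the last item have access to linear measurements of each $f_r$, and to the whole distribution or the extremes of these measurements over $G$. The transform of \cite{CL2} has much less. The phase is removed, the result is smoothed, and only a second moment over $G$ is kept. To our knowledge, Theorem \ref{thm main} is the first result showing that these three operations together can still separate all orbits in a dense subspace of $L^2(\R^d)$.

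The closest analogue of Proposition \ref{prop moments} that we know is the equimeasurability theorem of Plotkin and Rudin, see \cite{rudin}. It says that the moments $\E|1+\sum_jc_jZ_j|^p$ determine the law of $Z$ when $p>0$ is not an even integer. Root mean square pooling corresponds to the excluded exponent $p=2$. What restores uniqueness in our setting is the low-pass filter, which acts between the modulus and the square.

Two questions remain open. We do not know whether the untwisted frames of \cite{CL2} already give complete invariants on $\X$. Also, the proof of Theorem \ref{thm main} reads very small values of one coefficient far from the origin, so it gives no usable rate of inversion. We do not know whether a bound like Theorem \ref{thm sorted} holds for a finite scattering network when $G=SO(d)$.

\end{document}
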